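# Critical mixing rates for prediction in partial quasi likelihood analysis

Claude

*Autonomous unpublished manuscript*

*Summary.* In a stochastic regression model with a slowly mixing component, the quasi maximum likelihood estimator and the quasi Bayesian estimator are asymptotically normal under any polynomial mixing rate $h^{-a}$. We determine the rates that guarantee the classical prediction risk $p/T$. If the drift is $s$ times differentiable in the $p$-dimensional parameter, the exact condition is $a>p/(p+2s)$ for the plug-in maximum likelihood predictor and for the posterior predictor. It is $a>1$ for the plug-in Bayesian predictor. For the accumulated risk, the three predictors have three different critical exponents.

## 1 Introduction

The quasi likelihood analysis (QLA) extends the Ibragimov–Has'minskii–Kutoyants program to general statistical random fields. Its polynomial type large deviation (PLD) inequality gives convergence of moments of the quasi maximum likelihood estimator (QMLE) and the quasi Bayesian estimator (QBE); see Yoshida [14, 16].

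Prediction is one of the main uses of these moments. According to Akaike's formula [1], fitting $p$ parameters to a record of length $T$ adds $p/T$ to the normalized mean squared prediction error. When the observed path itself is to be predicted, proofs of such formulas rest on moment bounds for the estimation error; see Ing and Wei [7], Chan and Ing [3], and Chan, Huang and Ing [2].

Yoshida [15] introduced the partial QLA for models having a slowly mixing component. For a stochastic regression model, he proved that the QMLE and the QBE have the same normal limit if that component mixes at a rate $h^{-a}$, however small $a>0$ is. Moments are controlled in that theory only conditionally on the slow component. This leaves open the cost of the rare long periods in which the data carry little information. How slowly may the system mix before Akaike's formula breaks down? Does the answer depend on the predictor?

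We answer both questions. Let the drift be $s$ times differentiable in the parameter, and let $R_T$ be the prediction risk at time $T$. Each condition in the table is necessary and sufficient for the formula at the head of its column to hold in all models with mixing rate $O(h^{-a})$.

| Predictor | $R_T\sim p/T$ | $\int_0^TR_t\,dt\sim p\log T$ |
|---|---|---|
| plug-in QBE | $a>1$ | $a>1$ |
| plug-in QMLE | $a>p/(p+2s)$ | $a>p/(p+2s)$ |
| posterior predictor | $a>p/(p+2s)$ | every $a>0$ |

Under the smoothness assumed in [15], namely $s=4$, the critical exponent of the QMLE is $p/(p+8)$.

The exponent has the following origin. With probability of order $T^{-a}$, the whole record can fail to identify the parameter. The worst mean squared prediction error of the QMLE on this event turns out to be essentially $T^{-2s/(p+2s)}$. This is the familiar nonparametric rate, although the model is parametric. The product of the two quantities equals $1/T$ at $a=p/(p+2s)$.

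The method of moment convergence cannot reach this result. For $a<1$, the second moment of the normalized QMLE can diverge (Remark 5.1). We use stationarity instead to reduce the risk at a fixed time to an integral along the path, and then estimate that integral deterministically.

The closest earlier results concern accumulated errors.

- Lai and Zhu [9] proved an almost sure logarithmic law for identifiable nonlinear models. An almost sure law does not see the rare events studied here.
- Li [10] obtained the almost sure order $T^{p/(p+2)}$, up to a logarithm, for least squares with a Lipschitz parametrization and no excitation condition. A closed-loop system in [10] attains this order.
- The value $p\log T$ for the posterior predictor corresponds to the formula of Clarke and Barron [4]. Grünwald and de Rooij [5] showed that misspecification can change its constant for plug-in predictors. In our examples the model is correct, identifiable and stationary, yet the accumulated plug-in risk grows like a power of $T$.

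Several tools are borrowed. Lemma 4.2 extends Li's partition bound to smooth models through the log-determinant argument of Lai and Wei [8]. It estimates a sum of widths in the sense of Russo and Van Roy [13], and Liu, Wang and Singh [11] used local polynomials in a similar way for bandits. Han, Jana and Wu [6] pass from accumulated risk to fixed-time risk by averaging the predictor over sample sizes. We average a monotone majorant of the loss, so that the predictor is left unchanged. To our knowledge, the critical exponents in the table are new.

Section 2 states the results. Section 3 develops the QLA on the event where the information is non-degenerate. Section 4 treats the complementary event and proves the upper bounds. Section 5 constructs the examples showing necessity.

## 2 Prediction under partial mixing

### 2.1 Stochastic regression model

On a stochastic basis $(\Omega,\mathcal F,\mathbf F,P)$, $\mathbf F=(\mathcal F_t)_{t\ge0}$, we consider the model of [15, Section 5]:
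$$
Y_t=Y_0+\int_0^tb(X_v,\theta^*)\,dv+\int_0^t\sigma(X_v)\,dw_v .
$$
Here $w$ is a multi-dimensional $\mathbf F$-Wiener process. The process $X$ is càdlàg and adapted, takes values in a Euclidean space, and may depend on $w$. The parameter space $\Theta\subset\mathbb R^p$ is bounded, open and convex, and $\theta^*\in\Theta$. The coefficients are Borel, the integrals are assumed to exist, and $S=\sigma\sigma^\star$ is invertible, where $\star$ denotes transposition.

The observation $(X_t,Y_t)_{t\le T}$ gives the random field
$$
\mathbb H_T(\theta)=\int_0^TS(X_t)^{-1}[b(X_t,\theta),dY_t]-\frac12\int_0^TS(X_t)^{-1}[b(X_t,\theta)^{\otimes2}]\,dt .
$$
We use its version continuous in $(T,\theta)$, which exists under the conditions below.

The QMLE $\hat\theta_T$ is any maximizer of $\mathbb H_T$ on $\overline\Theta$ that is measurable in $(T,\omega)$. Let $\varpi$ be a continuous prior density on $\Theta$, bounded and bounded away from zero. The posterior is $\pi_T(d\theta)\propto e^{\mathbb H_T(\theta)}\varpi(\theta)d\theta$, and the QBE is $\tilde\theta_T=\int\theta\,\pi_T(d\theta)$.

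Predicting the next increment of $Y$ amounts to estimating $b(X_T,\theta^*)$. The two plug-in predictors and the posterior predictor are
$$
\hat b^{\mathsf M}_T=b(X_T,\hat\theta_T),\qquad
\hat b^{\mathsf B}_T=b(X_T,\tilde\theta_T),\qquad
\hat b^{\mathsf P}_T=\int_\Theta b(X_T,\theta)\,\pi_T(d\theta).
$$
For $\mathsf A\in\{\mathsf M,\mathsf B,\mathsf P\}$, the risk is
$$
R_T^{\mathsf A}=E\Big[S(X_T)^{-1}\big[(\hat b_T^{\mathsf A}-b(X_T,\theta^*))^{\otimes2}\big]\Big].
$$

We measure dependence as in [15]. Fix a $\sigma$-field $\mathcal C\subset\mathcal F_0$, and write $P_{\mathcal C}$ and $E_{\mathcal C}$ for conditioning on it. Put $\mathcal B_I=\mathcal C\vee\sigma[X_t,\,w_t-w_{\inf I};\,t\in I]$. A partial mixing coefficient is a $[0,1]$-valued $\mathcal C$-measurable variable $\alpha_{\mathcal C}(h)$ such that
$$
\big|P_{\mathcal C}[A\cap B]-P_{\mathcal C}[A]P_{\mathcal C}[B]\big|\le\alpha_{\mathcal C}(h)\quad a.s.
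$$
for all $t\ge0$, $A\in\mathcal B_{[0,t]}$ and $B\in\mathcal B_{[t+h,\infty)}$.

Let $\mu_t$ be the marginal at time $t$ of a regular conditional distribution of $X$ given $\mathcal C$. Let $\alpha^\mu$ be the strong mixing coefficient of the process $(\mu_t)$, and set
$$
\alpha(h)=E[\alpha_{\mathcal C}(h)]+\alpha^\mu(h).
$$
The trivial $\sigma$-field $\mathcal C$ gives ordinary strong mixing.

### 2.2 Critical exponents

Fix $a>0$ and an integer $s\ge2$. Let $\beta=\sigma^\star S^{-1}b$.

**[E1]** $X$ is strictly stationary, and $\alpha(h)=O(h^{-a})$ as $h\to\infty$.

**[E2]** For every $x$, $\beta(x,\cdot)\in C^s(\overline\Theta)$. There is a Borel function $H\ge1$ with $E[H(X_0)^q]<\infty$ for all $q>1$ such that
$$
\sum_{i=0}^s\sup_{\theta}|\partial_\theta^i\beta(x,\theta)|\le H(x).
$$

**[E3]** There is $\chi_0>0$ such that
$$
E\big[|\beta(X_0,\theta)-\beta(X_0,\theta^*)|^2\big]\ge\chi_0|\theta-\theta^*|^2\qquad(\theta\in\overline\Theta).
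$$

For stationary $X$, Conditions [C1], [C2$^\sharp$] and [C3] of [15] correspond to $s=4$ and $a=\epsilon_0$. Define
$$
a_{\mathsf M}=a_{\mathsf P}=a_*:=\frac{p}{p+2s},\qquad a_{\mathsf B}=1 .
$$

**Theorem 2.1.** *Suppose that [E1], [E2] and [E3] hold.*

**(i)** *For every $\mathsf A\in\{\mathsf M,\mathsf B,\mathsf P\}$ and $\epsilon>0$,*
$$
TR_T^{\mathsf A}=p+o(1)+O\big(T^{a_{\mathsf A}-a+\epsilon}\big)\qquad(T\to\infty).
$$
*In particular, $TR_T^{\mathsf A}\to p$ if $a>a_{\mathsf A}$.*

**(ii)** *For every $a>0$, $\int_0^TR_t^{\mathsf P}dt=p\log T+o(\log T)$.*

**Theorem 2.2.** *Let $p\ge1$, $s\ge2$, $a>0$ and $\mathsf A\in\{\mathsf M,\mathsf B,\mathsf P\}$. There exist a model satisfying [E1], [E2] and [E3] and a constant $c>0$ such that*
$$
TR_T^{\mathsf A}\ge p+o(1)+c\,T^{a_{\mathsf A}-a}. \tag{2.1}
$$
*In this model $H$ is constant, $\varpi$ is uniform, and $X$ is independent of $w$.*

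*For $\mathsf A=\mathsf M,\mathsf B$, (2.1) holds as $T\to\infty$, for every $\theta^*$ in an open set and every choice of the QMLE. For $\mathsf A=\mathsf P$, it holds along $T=2^k$, $k\to\infty$.*

The risks are bounded in $T$ by [E2]. Hence the two theorems, integrated in time where needed, prove every entry of the table, including the boundary cases $a=a_{\mathsf A}$. They also identify the worst polynomial order of the risk below the critical exponent.

**Remark 2.3.** If [E2] holds for every $s$, then the plug-in QMLE and the posterior predictor satisfy Akaike's formula for every $a>0$. Smoothness does not help the plug-in QBE, since its counterexample is polynomial in $\theta$.

**Remark 2.4.** The restriction to a sequence of times for $\mathsf A=\mathsf P$ cannot be removed, because of Theorem 2.1 (ii). For $a<a_*$, the posterior predictor has the classical risk on average, but can be worse by a power of $T$ at particular times.

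## 3 Quasi likelihood analysis on the non-degenerate event

In Sections 3 and 4 we assume [E1]–[E3] and translate $\Theta$ so that $\theta^*=0$. We may assume $a<2$, since otherwise $a$ can be replaced by $3/2$. The time $T$ is large, and the positive constants $c,C$ do not depend on it.

Let $f(x,\theta)=\beta(x,\theta)-\beta(x,0)$, $f_t=f(X_t,\cdot)$ and $H_t=H(X_t)$. For an interval $I$, put
$$
D_I(\theta)=\int_I|f_t(\theta)|^2dt,\qquad D_T=D_{[0,T]},\qquad M_T(\theta)=\int_0^Tf_t(\theta)\cdot dw_t .
$$
Then $\mathbb H_T-\mathbb H_T(0)=M_T-D_T/2$. Moreover $R_T^{\mathsf A}=E[|e_T^{\mathsf A}|^2]$, where
$$
e_T^{\mathsf M}=f_T(\hat\theta_T),\qquad e_T^{\mathsf B}=f_T(\tilde\theta_T),\qquad e_T^{\mathsf P}=\int f_T\,d\pi_T .
$$
Each of these errors is bounded by $2H_T$.

Write $f(x,\theta)=g(x,\theta)\theta$ with $g(x,\theta)=\int_0^1\partial_\theta\beta(x,v\theta)\,dv$. The supremum norm and the Lipschitz constant of $g(x,\cdot)$ are at most $CH(x)$. By [E3], the matrix $\Gamma=E[g(X_0,0)^\star g(X_0,0)]$ has smallest eigenvalue at least $\chi_0$.

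Define the events
$$
N_I=\Big\{D_I(\theta)<\frac{\chi_0}4|I||\theta|^2\text{ for some }\theta\Big\},\qquad
G_T=\Big\{D_T(\theta)\ge\frac{\chi_0}8T|\theta|^2\text{ for all }\theta\Big\}.
$$
Clearly,
$$
G_T^c\subset N_I\quad\text{whenever } I\subset[0,T]\text{ and }|I|\ge T/2. \tag{3.1}
$$

**Lemma 3.1.** *Let $|I|\ge1$.*

**(i)** *For every bounded Borel function $\gamma$,*
$$
E\bigg[\Big(\frac1{|I|}\int_I\gamma(X_t)\,dt-E[\gamma(X_0)]\Big)^4\bigg]\le C\|\gamma\|_\infty^4|I|^{-a}.
$$

**(ii)** *$P[N_I]\le C|I|^{-a}$. In particular, $P[G_T^c]\le CT^{-a}$.*

*Proof.* (i) Assume $\|\gamma\|_\infty\le1$. Let $\xi_t$ be either $\gamma(X_t)-\mu_t(\gamma)$ or $\mu_t(\gamma)-E[\gamma(X_0)]$.

Ibragimov's inequality bounds the covariance of two bounded variables by four times the product of their supremum norms and their mixing coefficient; see [12]. We use it under $P_{\mathcal C}$ in the first case and under $P$ in the second. For $t_1<\dots<t_4$, separating the first or the last factor gives
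$$
|E[\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}]|\le C\big(1+(t_2-t_1)\vee(t_4-t_3)\big)^{-a}.
$$
Since $a<2$, integration yields $E[(\int_I\xi_t\,dt)^4]\le C|I|^{4-a}$. Adding the two parts proves (i).

(ii) For $\theta\ne0$, let
$$
\gamma_\theta(x)=\big|g(x,\theta)\,\theta/|\theta|\big|^2\,1_{\{H(x)\le k\}}.
$$
By [E2] and [E3], we can fix $k$ so that $E[\gamma_\theta(X_0)]\ge3\chi_0/4$ for all $\theta$.

These functions are bounded and are Lipschitz in $(\theta,\theta/|\theta|)$, uniformly in $x$. So finitely many of them form a $\chi_0/4$-net of the family in the supremum norm. On $N_I$, some member of the net has average less than $\chi_0/2$ over $I$. Now apply (i) and Markov's inequality. ∎

Introduce the random fields
$$
\Delta_T(\theta)=\frac1{\sqrt T}\int_0^Tg(X_t,\theta)^\star dw_t,\qquad
\Gamma_T(\theta)=\frac1T\int_0^Tg(X_t,\theta)^\star g(X_t,\theta)\,dt .
$$
Then
$$
M_T(\theta)=\sqrt T\,\Delta_T(\theta)[\theta],\qquad D_T(\theta)=T\,\Gamma_T(\theta)[\theta^{\otimes2}]. \tag{3.2}
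$$

Let $\|\cdot\|_{1/2}$ be the sum of the supremum norm and the $1/2$-Hölder seminorm on $\overline\Theta$, and put $K_T=1+\|\Delta_T\|_{1/2}+\|\Gamma_T\|_{1/2}$. For $q\ge2$, the Burkholder–Davis–Gundy and Jensen inequalities give
$$
E[|\Delta_T(0)|^q]\le C_q,\qquad E[|\Delta_T(\theta)-\Delta_T(\theta')|^q]\le C_q|\theta-\theta'|^q .
$$
Also $\|\Gamma_T\|_{1/2}\le CT^{-1}\int_0^TH_t^2dt$. By Kolmogorov's continuity theorem,
$$
\sup_{T\ge1}E[K_T^q]<\infty\qquad\text{for every }q>1. \tag{3.3}
$$

Let $\mathbb Z_T(u)=\exp\{\mathbb H_T(u/\sqrt T)-\mathbb H_T(0)\}$ for $u\in\sqrt T\,\overline\Theta$. By (3.2),
$$
\mathbb Z_T(u)\le\exp\big(K_T|u|-\chi_0|u|^2/16\big)\quad\text{on }G_T. \tag{3.4}
$$
On the whole of $\Omega$, we have $\mathbb Z_T(u)\ge e^{-2}$ for $|u|\le1/K_T$. Consequently,
$$
\mathcal Z_T:=\int_\Theta e^{M_T(\theta)-D_T(\theta)/2}\varpi(\theta)\,d\theta\ \ge\ c\,T^{-p/2}K_T^{-p}. \tag{3.5}
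$$

**Proposition 3.2.** *For $\mathsf A=\mathsf M,\mathsf B,\mathsf P$, one has $T\,E[|e_T^{\mathsf A}|^21_{G_T}]\to p$ as $T\to\infty$.*

*Proof.* (a) Let
$$
U_T=T|\hat\theta_T|^2+T\int|\theta|^2\pi_T(d\theta).
$$
On $G_T$, (3.4) gives $\sqrt T|\hat\theta_T|\le16K_T/\chi_0$. It also gives $\mathbb Z_T(u)\le e^{-\chi_0|u|^2/32}$ for $|u|\ge32K_T/\chi_0$. Together with (3.5), this shows that $U_T\le CK_T^{p+2}$ on $G_T$.

Since $T|e_T^{\mathsf A}|^2\le CH_T^2U_T$, the variables $T|e_T^{\mathsf A}|^21_{G_T}$ are uniformly integrable by (3.3).

(b) Lemma 3.1 (i) and truncation give $\Gamma_T(0)\to\Gamma$ in $L^1$. Put
$$
\mathbb Z^0_T(u)=\exp\big(\Delta_T(0)[u]-\Gamma[u^{\otimes2}]/2\big).
$$
By (3.2) and (3.3), $\log\mathbb Z_T-\log\mathbb Z_T^0\to0$ in probability, uniformly on compact sets.

On $G_T\cap\{K_T\le k\}$, both fields are dominated by $\exp(k|u|-\chi_0|u|^2/16)$. This event has probability close to one when $k$ and $T$ are large. The field $\mathbb Z_T^0$ is a Gaussian kernel with fixed covariance $\Gamma^{-1}$, whose mode and mean both equal $\Gamma^{-1}\Delta_T(0)$. As $\varpi$ is bounded, continuous and positive, it follows that
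$$
\sqrt T\hat\theta_T=\Gamma^{-1}\Delta_T(0)+o_P(1),\qquad \sqrt T\tilde\theta_T=\Gamma^{-1}\Delta_T(0)+o_P(1).
$$

Now $|f_T(\theta)-g(X_T,0)\theta|\le CH_T|\theta|^2$ and $U_T=O_P(1)$. Therefore, for all three predictors,
$$
\sqrt T\,e_T^{\mathsf A}=g(X_T,0)\Gamma^{-1}\Delta_T(0)+o_P(1). \tag{3.6}
$$

(c) Let $\Delta_T'=T^{-1/2}\int_0^{T-\sqrt T}g(X_t,0)^\star dw_t$. Then $\Delta_T(0)-\Delta_T'\to0$ in $L^2$.

By the Dambis–Dubins–Schwarz theorem, $\Delta'_T[u]$ is a Brownian motion independent of $\mathcal F_0$, evaluated at a random time. That time tends to $\Gamma[u^{\otimes2}]$ in probability. Hence $E_{\mathcal C}[e^{i\Delta_T'[u]}]\to e^{-\Gamma[u^{\otimes2}]/2}$ in probability.

For bounded Borel $\gamma$, the conditional covariance inequality now gives
$$
E\big[\gamma(X_T)e^{i\Delta_T'[u]}\big]
=E\big[\mu_T(\gamma)E_{\mathcal C}[e^{i\Delta_T'[u]}]\big]+O(\alpha(\sqrt T))
\to E[\gamma(X_0)]\,e^{-\Gamma[u^{\otimes2}]/2}.
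$$
Thus (3.6) converges in law to $g(X_0,0)\Gamma^{-1/2}\zeta$, where $\zeta$ is a standard Gaussian vector independent of $X_0$. The second moment of this limit is $\operatorname{Tr}(\Gamma^{-1/2}\Gamma\Gamma^{-1/2})=p$. Since $P[G_T]\to1$, part (a) completes the proof. ∎

## 4 Prediction on the degenerate event

### 4.1 Width of the set of unrejected parameters

On $G_T^c$, the estimators may be far from the true value. The QMLE and the posterior nevertheless remain on parameters that fit the past well.

**Lemma 4.1.** *There exist a constant $C_0$ and events $\Omega_T$ with $P[\Omega_T^c]=O(T^{-4})$ such that, with $\lambda_T=C_0\log T$,*
$$
D_T(\hat\theta_T)\le\lambda_T\quad\text{and}\quad\pi_T[D_T>\lambda_T]\le T^{-2}\qquad\text{on }\Omega_T .
$$

*Proof.* Let $\Xi=M_T-D_T/4$. For each $\theta$, the variable $e^{\Xi(\theta)/2}$ is the value of an exponential supermartingale, so its mean is at most one.

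Take a $T^{-4}$-net of $\overline\Theta$ with at most $CT^{4p}$ points. Let $\Omega_T$ be the event that $K_T\le T$ and $\Xi\le8(p+1)\log T$ on the net. Markov's inequality and (3.3) give $P[\Omega_T^c]=O(T^{-4})$.

On $\Omega_T$, (3.2) gives $\|\Xi\|_{1/2}\le CT^2$, and hence $\sup\Xi\le C\log T$. That is,
$$
M_T(\theta)-D_T(\theta)/2\le C\log T-D_T(\theta)/4\qquad(\theta\in\overline\Theta).
$$
The left-hand side is nonnegative at $\hat\theta_T$, so $D_T(\hat\theta_T)\le4C\log T$. By (3.5), we also obtain $\pi_T[D_T>\lambda]\le c^{-1}T^{C+3p/2}e^{-\lambda/4}$. It remains to take $C_0$ large. ∎

For $\lambda\ge1$ and an interval $[r,t]$, define
$$
V_{[r,t]}=\max\big\{|f_t(\theta)|^2;\ \theta\in\overline\Theta,\ D_{[r,t]}(\theta)\le\lambda\big\}. \tag{4.1}
$$
The constraint set is compact and contains $0$. The variable $V_{[r,t]}$ is a functional of $X$ alone, and it is nondecreasing in $r$. The next estimate holds path by path.

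**Lemma 4.2.** *Let $r<r'$ and $J=2+\int_r^{r'}H_t^2dt$. Then*
$$
\int_r^{r'}V_{[r,t]}\,dt\le C\lambda\,J^{a_*}\log J,
$$
*where $C$ does not depend on $r$, $r'$, $\lambda$ or the path.*

*Proof.* Let $\delta\in(0,1)$. Cover $\overline\Theta$ by at most $C\delta^{-p}$ compact convex cells $Q\subset\overline\Theta$ of diameter at most $\delta$, and order them. Let $A_Q$ be the set of $t\in[r,r']$ for which $Q$ is the first cell containing a maximizer in (4.1).

These sets partition $[r,r']$. They are measurable, because the constrained maximum over $Q$ equals
$$
\inf_{k\in\mathbb N}\sup_{\theta\in Q}\big\{|f_t(\theta)|^2-k(D_{[r,t]}(\theta)-\lambda)^+\big\}.
$$
Put $J_Q=\int_{A_Q}H_t^2dt$, so that $\sum_QJ_Q\le J$.

Fix $Q$ and a point $\theta_Q\in Q$. Let $m(\theta)$ be the vector of monomials in $\theta-\theta_Q$ of degree less than $s$. Taylor's formula gives matrices $F_t$ with $|F_t|\le CH_t$ such that
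$$
|f_t(\theta)-F_tm(\theta)|\le CH_t\delta^s\qquad(\theta\in Q). \tag{4.2}
$$
Define
$$
\Sigma_t=\mathrm{Id}+\int_{A_Q\cap[r,t]}F_v^\star F_v\,dv .
$$

Let $t\in A_Q$, and let $\theta\in Q$ be a maximizer in (4.1). By (4.2) and the constraint $D_{[r,t]}(\theta)\le\lambda$,
$$
\Sigma_t[m(\theta)^{\otimes2}]\le|m(\theta)|^2+2\lambda+C\delta^{2s}J_Q\le C(\lambda+\delta^{2s}J_Q).
$$
The Cauchy–Schwarz inequality gives $|F_tm|^2\le\operatorname{Tr}(\Sigma_t^{-1}F_t^\star F_t)\,\Sigma_t[m^{\otimes2}]$. Using (4.2) again, we obtain
$$
V_{[r,t]}\le C(\lambda+\delta^{2s}J_Q)\operatorname{Tr}(\Sigma_t^{-1}F_t^\star F_t)+C\delta^{2s}H_t^2\qquad(t\in A_Q).
$$

Differentiation of $\log\det\Sigma_t$ shows that
$$
\int_{A_Q}\operatorname{Tr}(\Sigma_t^{-1}F_t^\star F_t)\,dt=\log\det\Sigma_{r'}\le C\log J .
$$
Integrating over $A_Q$ and summing over $Q$, we get
$$
\int_r^{r'}V_{[r,t]}\,dt\le C\big(\lambda\delta^{-p}+\delta^{2s}J\big)\log J .
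$$
Choose $\delta=J^{-1/(p+2s)}$. ∎

### 4.2 Proof of Theorem 2.1

By Proposition 3.2, it remains to estimate $E[|e_T^{\mathsf A}|^21_{G_T^c}]$.

(a) *The plug-in QBE.* For every $q>1$, Hölder's inequality and Lemma 3.1 give
$$
T\,E[|e_T^{\mathsf B}|^21_{G_T^c}]\le4T\,E[H_T^21_{G_T^c}]\le C_qT^{1-a+a/q}.
$$
This proves (i) for $\mathsf A=\mathsf B$.

(b) *The plug-in QMLE and the posterior predictor.* Fix $T$ and take $\lambda=\lambda_T$ in (4.1). By Lemma 4.1 and Jensen's inequality, for $\mathsf A=\mathsf M,\mathsf P$,
$$
|e_T^{\mathsf A}|^2\le V_{[0,T]}+4H_T^2\big(T^{-2}+1_{\Omega_T^c}\big).
$$
The last term has expectation $O(T^{-2})$.

Let $h\in[0,T/2]$. We use (3.1), then stationarity of $X$, and then monotonicity of $V$:
$$
\begin{aligned}
E[V_{[0,T]}1_{G_T^c}]
&\le E\big[V_{[0,T]}1_{N_{[T/2-h,\,T-h]}}\big]\\
&=E\big[V_{[h,\,T+h]}1_{N_{[T/2,\,T]}}\big]\\
&\le E\big[V_{[T,\,T+h]}1_{N_{[T/2,\,T]}}\big].
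\end{aligned}
$$
The event in the last line does not depend on $h$. We average over $h$ and apply Lemma 4.2 with $J=2+\int_T^{3T/2}H_t^2dt$. This gives
$$
T\,E[V_{[0,T]}1_{G_T^c}]\le C\log T\ E\big[1_{N_{[T/2,\,T]}}\,J^{a_*}\log J\big].
$$

By Jensen's inequality, $J/T$ is bounded in every $L^q$. Hölder's inequality and Lemma 3.1 therefore yield
$$
T\,E[|e_T^{\mathsf A}|^21_{G_T^c}]\le C_qT^{a_*-a+a/q}(\log T)^2+CT^{-1}
$$
for every $q>1$. This completes the proof of (i).

(c) *The accumulated risk.* The stochastic Fubini theorem gives $d\mathcal Z_t=\mathcal Z_t\,e_t^{\mathsf P}\cdot dw_t$. Hence
$$
d\log\mathcal Z_t=e_t^{\mathsf P}\cdot dw_t-\tfrac12|e_t^{\mathsf P}|^2dt .
$$
The stochastic integral is a martingale, since $|e_t^{\mathsf P}|\le2H_t$.

Let $N=N_{[0,T]}\in\mathcal F_T$. By (3.1), $G_t^c\subset N$ for all $t\in[T,2T]$. Therefore
$$
\int_T^{2T}E[|e_t^{\mathsf P}|^21_{G_t^c}]\,dt\le2E\big[1_N(\log\mathcal Z_T-\log\mathcal Z_{2T})\big]. \tag{4.3}
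$$
From (3.5) and the inequality $\log x\le\log T+x/T$,
$$
\log\mathcal Z_T-\log\mathcal Z_{2T}\le C\log T+(\mathcal Z_T+pK_{2T})/T .
$$
Since $E[\mathcal Z_T]\le1$, the right-hand side of (4.3) is at most $C(T^{-a}\log T+T^{-1})$. This is summable along $T=2^k$. Thus
$$
\int_1^\infty E[|e_t^{\mathsf P}|^21_{G_t^c}]\,dt<\infty,
$$
and (ii) follows from Proposition 3.2. ∎

## 5 A random environment with long spells

This section proves Theorem 2.2. We return to a general $\theta^*$, so $|\theta|$ is replaced by $|\theta-\theta^*|$ in the definition of $G_T$.

### 5.1 The environment

Take a Poisson random measure on $\mathbb R\times[1,\infty)$ with intensity $\ell^{-2-a}dr\,d\ell$, independent of $w$. We include it in $\mathcal F_0$ and let it generate $\mathcal C$. A point $(r,\ell)$ represents the *spell* $[r,r+\ell)$. Almost surely the lengths are distinct, and only finitely many spells meet any bounded interval.

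If $t$ lies in some spell, let $X_t=(\ell,t-r)$ be the length and the age of the longest such spell. Otherwise let $X_t=0$. The process $X$ is stationary and càdlàg, and $P[X_0=0]=e^{-1/a}$.

To estimate its mixing rate, let $A$ be determined by $(X_v,w_v)_{v\le t}$, and let $B$ be determined by $(X_v,w_v-w_{t+h})_{v\ge t+h}$. Let $B'$ be the event $B$ evaluated after erasing all spells that begin at or before $t$. Then $B'$ is independent of $A$. It differs from $B$ only if some spell contains both $t$ and $t+h$. Hence
$$
|P[A\cap B]-P[A]P[B]|\le P[B\triangle B']\le\int_1^\infty(\ell-h)^+\ell^{-2-a}d\ell\le Ch^{-a}.
$$
So [E1] holds with $\alpha_{\mathcal C}=0$ and $\mu_t=\delta_{X_t}$. It also holds in the sense of ordinary strong mixing.

Let $\Theta=(-1,1)^p$, let $\varpi$ be uniform, and let $\sigma$ be the identity matrix of order $p+2$. Denote the last two components of $w$ by $w'$ and $w''$. All three examples have the form
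$$
b(0,\theta)=(\theta,0,0),\qquad b(x,\theta)=\big(0,b'(x,\theta),b''(x,\theta)\big)\quad\text{for }x=(\ell,z),
$$
with scalar functions $b'$ and $b''$. Thus [E3] holds with $\chi_0=e^{-1/a}$.

Let $\mathcal E_T$ be the event that exactly one spell of length at least $2T$ meets $[0,T]$, and that this spell contains $[0,T]$ and has length at most $3T$. Then
$$
P[\mathcal E_T]=\int_{2T}^{3T}(\ell-T)\ell^{-2-a}d\ell\ \exp\Big(-\int_{2T}^\infty(\ell+T)\ell^{-2-a}d\ell\Big)\ge cT^{-a}.
$$
On $\mathcal E_T$, this spell determines $X$ throughout $[0,T]$.

In each example below, $D_T$ vanishes on $\mathcal E_T$ at some $\theta\ne\theta^*$, so $\mathcal E_T\subset G_T^c$. By Proposition 3.2, the inequality (2.1) will therefore follow from
$$
E_{\mathcal C}[|e_T^{\mathsf A}|^2]\ge c\,T^{a_{\mathsf A}-1}\quad\text{on }\mathcal E_T. \tag{5.1}
$$

### 5.2 Quasi Bayesian estimator

Let $b'=\theta_1^2$, $b''=0$ and $\theta_1^*\ne0$. On $\mathcal E_T$, the field $\mathbb H_T$ is even in $\theta_1$. So the first coordinate of $\tilde\theta_T$ is zero, and $|e_T^{\mathsf B}|^2=(\theta_1^*)^4$. This proves (5.1) for $\mathsf A=\mathsf B$.

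### 5.3 Quasi maximum likelihood estimator

Fix a smooth function $\phi:\mathbb R^p\to[0,1]$, supported in $(0,1)^p$ and equal to one near the center of this cube. For a spell of length $\ell$, let $n=\lceil\ell^{1/(p+2s)}\rceil$. Enumerate $\{0,\dots,n-1\}^p$ as $k_1,\dots,k_{n^p}$, and put
$$
\phi_j(\theta)=\phi(n\theta-k_j),\qquad z_j=(j-1)n^{2s}\qquad(j=1,\dots,n^p).
$$
For $x=(\ell,z)$, define
$$
b'(x,\theta)=n^{-s}\sum_{j=1}^{n^p}\phi_j(\theta)1_{\{z\ge z_j\}},\qquad
b''(x,\theta)=n^{-s}\sum_{j=1}^{n^p}\phi_j(\theta)\big(1-\phi_j(\theta)\big).
$$
The first function switches on one bump after another. The second penalizes parameters on the slopes of the bumps.

The supports of the $\phi_j$ are disjoint and $|\partial^i\phi_j|\le Cn^i$. Hence [E2] holds with a constant $H$. Take any $\theta^*$ with $\theta_1^*<0$. Both $b'$ and $b''$ vanish near it.

We argue conditionally on $\mathcal C$, on the event $\mathcal E_T$. Let $z^*\in[T,\ell)$ be the age of the spell at time $T$. Put $\kappa=Tn^{-2s}$ and $\eta=n^{-s}w''_T$. Uniformly on $\mathcal E_T$,
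$$
n^{-2s}\asymp T^{a_*-1},\qquad \kappa\asymp n^p\asymp T^{a_*}. \tag{5.2}
$$
Since $\ell\le n^{p+2s}$, the index $j_*=\lfloor z^*n^{-2s}\rfloor$ belongs to $\{1,\dots,n^p\}$ for large $T$. It satisfies
$$
v_*:=(z^*-z_{j_*})n^{-2s}\in[1,2). \tag{5.3}
$$

Let $v_j=\min\{(z^*-z_j)^+n^{-2s},\kappa\}$, so that $v_{j_*}=v_*$. The process
$$
W_v=n^{-s}\big(w'_T-w'_{T-vn^{2s}}\big),\qquad0\le v\le\kappa,
$$
is a standard Brownian motion independent of $\eta$.

Write $\Lambda=\mathbb H_T-\mathbb H_T(\theta^*)$. For $\theta$ in the support of $\phi_j$, with $y=\phi_j(\theta)$,
$$
\Lambda(\theta)=yW_{v_j}-\tfrac12y^2v_j+y(1-y)\eta-\tfrac12y^2(1-y)^2\kappa .
$$
Outside all the supports, $\Lambda=0$.

Consider the event
$$
F=\Big\{\eta\le0,\quad W_{v_*}\ge2,\quad\max_{v\le\kappa}W_v\le\sqrt\kappa/2\Big\}.
$$
Its last condition holds if $W\le\sqrt\kappa/4$ on $[0,v_*]$ and $W-W_{v_*}\le\sqrt\kappa/4$ on $[v_*,\kappa]$. Let $\zeta$ be a standard normal variable. Independence of increments and the reflection principle give
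$$
P_{\mathcal C}[F]\ge\tfrac12\big(P[\zeta\ge2]-o(1)\big)P[|\zeta|\le1/4]\ge c .
$$

On $F$, we have the following three estimates.

- If $y\le1/2$, then $\Lambda\le y\sqrt\kappa/2-y^2\kappa/8\le1/2$.
- If $v_j=0$, then $\Lambda\le0$.
- If $j=j_*$ and $y=1$, then $\Lambda=W_{v_*}-v_*/2\ge1$.

Thus every maximizer satisfies $\phi_j(\hat\theta_T)>1/2$ for some $j$ with $z_j<z^*$. That bump is switched on at time $T$, so $|e_T^{\mathsf M}|\ge n^{-s}/2$ on $F$. With (5.2), this proves (5.1) for $\mathsf A=\mathsf M$.

**Remark 5.1.** On $\mathcal E_T\cap F$, the first coordinate of $\hat\theta_T$ is positive. Hence
$$
P\big[|\hat\theta_T-\theta^*|\ge|\theta_1^*|\big]\ge cT^{-a}.
$$
So no unconditional PLD inequality with a bound $Cr^{-L}$, $L>2a$, holds in this model. In this sense the conditioning in [15] cannot be dispensed with.

If $a_*<a<1$, then $T\,E[|\hat\theta_T-\theta^*|^2]\to\infty$. By [E3], the risk of predicting at an independent copy of $X_0$ is at least $cT^{-a}$. On the observed path, however, Theorem 2.1 gives $R_T^{\mathsf M}\sim p/T$.

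### 5.4 Posterior predictor

Keep $n$, $\phi_j$ and $z_j$ as above, and take $\theta^*=(-1/2,\dots,-1/2)$. Add the bump
$$
\phi_0(\theta)=\phi\big(n(\theta-\theta^*)+(1/2,\dots,1/2)\big).
$$
It equals one near $\theta^*$, and its support is disjoint from the other supports.

Let $\tau$ be the integer power of two with $2\tau\le\ell<4\tau$. Put $y(\theta)=\sum_{j=0}^{n^p}\phi_j(\theta)$. For $x=(\ell,z)$, define
$$
b'(x,\theta)=n^{-s}\sum_{j=1}^{n^p}\phi_j(\theta)1_{\{z\notin[z_j-\tau,\,z_j)\}},\qquad
b''(x,\theta)=n^{-s}\big(1-y(\theta)\big).
$$
Now each bump is switched off during a window of length $\tau$. Again [E2] holds with a constant $H$, and both functions vanish near $\theta^*$.

Let $T=2^k$, and argue conditionally on $\mathcal C$ on the event $\mathcal E_T$. Then $\tau=T$. Define $z^*$, $\kappa$, $\eta$ and $j_*$ as in Section 5.3.

The observed ages form the interval $[z^*-T,z^*]$. So bump $j\ge1$ is on for a total time $\min\{|z^*-z_j|,T\}$ within $[0,T]$. Let $\xi_j$ be the integral of $n^{-s}dw'_t$ over that set of times. It is centered Gaussian with variance
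$$
v_j=\min\{|z^*-z_j|n^{-2s},\kappa\},
$$
and the family $(\xi_j)$ is independent of $\eta$. Put $\xi_0=v_0=0$.

Let $j=j(\theta)$ be the index of the support containing $\theta$, with $j(\theta)=0$ if there is none. With $y=y(\theta)$,
$$
\Lambda(\theta)=y\xi_j-\tfrac12y^2v_j+(1-y)\eta-\tfrac12(1-y)^2\kappa .
$$

We first bound the normalizing integral. Splitting $\Theta$ into $\{y\le1/2\}$ and $\{y>1/2\}$, we find that on $\{\eta\le0\}$
$$
n^p\int_\Theta e^{\Lambda(\theta)}d\theta\le\Phi_1+\Phi_2,
$$
where
$$
\Phi_1=n^pe^{-\kappa/8}\int_\Theta e^{y\xi_j-y^2v_j/2}\,d\theta,\qquad
\Phi_2=\sum_{j=0}^{n^p}e^{|\xi_j|-v_j/8}.
$$

By (5.2), $E_{\mathcal C}[\Phi_1]=2^pn^pe^{-\kappa/8}\to0$. For $\Phi_2$, we use subadditivity of $x\mapsto x^{1/8}$ and the bound $E_{\mathcal C}[e^{|\xi_j|/8}]\le2e^{v_j/128}$. Since the numbers $z_jn^{-2s}$ are consecutive integers,
$$
E_{\mathcal C}[\Phi_2^{1/8}]\le2\sum_{j=0}^{n^p}e^{-v_j/128}\le C+2n^pe^{-\kappa/128}\le C'.
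$$
So there is a constant $C_1$ with $P_{\mathcal C}[\Phi_1+\Phi_2>C_1]\le1/8$. The event
$$
F'=\{\eta\le0,\quad\xi_{j_*}\ge0,\quad\Phi_1+\Phi_2\le C_1\}
$$
therefore has conditional probability at least $1/4-1/8=1/8$.

The set $\{\phi_{j_*}=1\}$ has volume at least $cn^{-p}$. On $F'$, (5.3) shows that $\Lambda\ge-1$ on this set. Its posterior probability is thus at least $c/(eC_1)$.

Finally, $b'(X_T,\cdot)$ is nonnegative and vanishes at $\theta^*$. It equals $n^{-s}$ on $\{\phi_{j_*}=1\}$, because $z^*>z_{j_*}$. Hence $|e_T^{\mathsf P}|\ge cn^{-s}$ on $F'$. With (5.2), this proves (5.1) for $\mathsf A=\mathsf P$ and completes the proof of Theorem 2.2. ∎
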